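# Designing k-Connected Networks with Random Costs: Exact Solutions from r-Covers with High Probability for Fixed k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-cost edge- and node-survivable networks in the complete graph on $n$ nodes, with independent uniform edge costs and prescribed node types between 2 and a fixed $k$. If all types are at least 3, the cheapest network that merely satisfies the degree requirements is survivable with probability $1-O(1/n)$. If all types equal $k$, its failure probability has exact order $n^{-(k-2)}$ for node connectivity and $n^{-(\lfloor k^2/2\rfloor-k)}$ for edge connectivity. When type 2 is allowed, a simple branch and bound algorithm still finds and certifies an optimum in polynomial time, with probability tending to one. This includes the 2-edge connected and 2-node connected spanning subgraph problems.

## 1 Introduction

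This paper is concerned with the exact solution of survivable network design problems whose costs are random. The motivation is an experiment of Grötschel, Monma and Stoer [GMS92]. They ran a cutting plane code on thirty complete-graph instances with uniform random costs and connectivity requirement $k=3,4,5$. In all instances but one, the degree constraints and a few $r$-cover inequalities sufficed, and the cheapest $k$-edge connected network was also $k$-node connected. The authors found this surprising and turned to harder instances.

An $r$-cover is a network that satisfies only the degree requirements, and a cheapest one can be found by matching techniques. We ask whether this relaxation remains exact as the number of nodes grows. For node types between 3 and a fixed $k$, we prove that it does, with probability tending to one. For equal types we determine the order of the failure probability. With nodes of type 2 the relaxation can fail with probability bounded away from zero, but a small amount of branching repairs it. Thus, for every fixed $k\ge2$, both NP-hard problems are solvable exactly in polynomial time on almost all such instances.

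That minimum degree $k$ tends to imply $k$-connectivity is classical for ordinary random graphs [ER61]. An optimal cover, however, depends on all costs at once, and connectivity does not follow from its local structure. Earlier work on related random optimization problems mainly concerns optimal values. See [HW10, KS14] for edge covers, [FJ18] for disjoint spanning trees, and [F04, W10] for 2-factors and tours. In particular, Frieze [F04] showed that the cheapest 2-factor and the cheapest tour have asymptotically equal costs.

The closest exact results concern the asymmetric travelling salesman problem. After Karp's patching analysis [K79], Frieze and Sorkin [FS07] obtained running time $\exp(n^{1/2+o(1)})$, and a recent preprint [D26] gives polynomial expected time. These papers use the fact that an optimal assignment is a uniformly random permutation. Optimal covers lack this symmetry, and we know of no earlier result that solves our problems exactly in polynomial time on random costs.

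Our substitute for the symmetry combines two known devices: the switching method of random graph theory [MW90], and the shift of all costs at one node, as in the Hungarian method. We show that switching suitable edges of an *optimal* cover changes probabilities by only a bounded factor.

Section 2 describes the model. Section 3 contains the structural results, and Section 4 the algorithm.

## 2 The Random Model of Network Survivability

Let $G=(V,E)$ be the simple complete graph on $n$ nodes. The costs $c_e$ are independent and uniform on $[0,n]$; the scale is chosen for convenience. Fix $k\ge2$. Each node has a **type** $r_v\in\{2,\dots,k\}$, prescribed before the costs are drawn. We identify a network $(V,K)$ with its edge set $K$, and write $c(K)$ for its cost.

A network is **survivable** if any two nodes $u,v$ are joined by $\min\{r_u,r_v\}$ disjoint paths. Following [GMS92], the problem of finding a cheapest such network is called $k$ECON for edge-disjoint paths and $k$NCON for internally node-disjoint paths. We treat both at once.

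Let $r(W):=\max\{r_v: v\in W\}$. Consider disjoint node sets $W,Z$ with $W\neq\emptyset$ and $W\cup Z\ne V$, where $Z=\emptyset$ in the case of $k$ECON. Let $\delta_{G-Z}(W)$ be the set of edges from $W$ to $V\setminus(W\cup Z)$, and put
$$\operatorname{con}(W,Z):=\min\{r(W),\,r(V\setminus(W\cup Z))\}.$$
We call $(W,Z)$ a **violated cut** of $K$ if
$$|Z|+|K\cap\delta_{G-Z}(W)|<\operatorname{con}(W,Z).$$
Its **size** is $|W|+|Z|$. By Menger's theorem, $K$ is survivable if and only if it has no violated cut.

An **$r$-cover** is a network $K$ with $\deg_K(v)\ge r_v$ for all $v$. A node is **tight** if equality holds, and a **branch node** if its degree is at least 3. A cheapest $r$-cover containing a prescribed edge set can be computed in polynomial time by reduction to matching [E65, GMS92]. Arithmetic operations on costs count as single steps.

Let $\mathcal R_s$ be the family of $r$-covers without violated cuts of size at most $s$, and let $F_s$ be its cheapest member. Thus $F_0$ is the cheapest $r$-cover. Almost surely distinct networks have distinct costs, and we ignore the exceptional set.

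For a connected graph $J$, let $|J|$ be its number of edges and $\mu(J):=|J|-|V(J)|+1$. Asymptotic statements refer to $n\to\infty$ with $k$ and $s$ fixed, and are uniform in $r$. An event holds **with high probability** if its probability tends to 1. It is **negligible** if its probability is smaller than every fixed power of $1/n$.

## 3 Structural Results

**(3.1) Theorem.** Let $k\ge2$ be fixed.

(a) If all types lie in $\{3,\dots,k\}$, then $F_0$ is survivable with probability $1-O(1/n)$.

(b) If all types equal $k$, the probability that $F_0$ is not survivable is $\Theta(n^{-\gamma})$, where
$$\gamma=k-2\ \text{ for $k$NCON},\qquad \gamma=\lfloor k^2/2\rfloor-k\ \text{ for $k$ECON}.$$

For $k=2$ we have $\gamma=0$, so the relaxation has to be strengthened. Cuts of bounded size suffice.

**(3.2) Theorem.** Let all types lie in $\{2,\dots,k\}$. For every $\eta>0$ there is $s=s(k,\eta)$ such that $F_s$ is survivable with probability at least $1-\eta-o(1)$.

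Whenever $F_s$ is survivable, it is an optimum solution. Both theorems are proved in Section 3.6. Until then $s\ge0$ is fixed and $H:=F_s$.

### 3.1 Smallest Violated Cuts

A cycle $C$ of an $r$-cover $K$ is **weak** if its nodes can be split into $W$ and $Z$, with $|Z|\le1$ (and $Z=\emptyset$ for $k$ECON), such that
$$|Z|+\sum_{v\in W}(\deg_K(v)-2)<\operatorname{con}(W,Z).\tag{3.3}$$
In this case $(W,Z)$ is a violated cut, and $C$ has fewer than $k$ branch nodes.

The **core** of a violated cut $(W,Z)$ is the graph on $W\cup Z$ formed by the edges of $K$ inside $W$ and between $W$ and $Z$.

**(3.4) Lemma.** Let $(W,Z)$ be a violated cut of smallest size in an $r$-cover $K$. Let $J$ be its core and $S:=Z\cup(K\cap\delta_{G-Z}(W))$, so that $|S|<k$.

(a) $W$ is a component of $K-S$, and another component is at least as large.

(b) $|W|\ge2$, and $J$ is 2-edge connected.

(c) If $\mu(J)=1$, then $J$ is a weak cycle, and (3.3) holds for $(W,Z)$.

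**Proof.** Choose $u\in W$ and $v\notin W\cup Z$, each of largest type. The components of $K-S$ containing $u$ and $v$ each form a violated cut with $Z$. This proves (a).

A single node has degree at least its type, so $|W|\ge2$. A node of $Z$ with at most one neighbor in $W$ could be dropped from $Z$. Hence $J$ is connected and no edge at $Z$ is a bridge.

Suppose that a bridge inside $W$ splits $J$ into parts $(W_1,Z_1)$ and $(W_2,Z_2)$, with $u\in W_1$. If $Z_2\ne\emptyset$ or some edge of $S$ meets $W_2$, then $(W_1,Z_1)$ is violated. Otherwise only one edge leaves $W_2$, so $(W_2,\emptyset)$ is violated. Both cases contradict minimality, which proves (b).

In (c), $J$ is a cycle by (b). As $J-Z$ is connected and $J$ has no edge inside $Z$, we have $|Z|\le1$. The left side of (3.3) equals $|S|$. □

### 3.2 Typical Costs

Put $\Lambda:=\log^4n$ and $\Delta:=\log^5n$. Let $G_0$ consist of the edges of cost at most $\Lambda$. A **short cycle** is a cycle of $G_0$ of length at most $s$, and $B$ is the set of nodes on short cycles. We call $c$ **typical** if

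- (T1) every node meets at least $\log n$ edges of cost at most $\log^2n$, and at most $\Delta$ edges of $G_0$;
- (T2) no connected subgraph of $G_0$ with at most $3s$ nodes has $\mu\ge2$;
- (T3) $|B|\le\Lambda^{s+1}$.

Failure of (T1) is negligible by Chernoff's bounds. Conditions (T2) and (T3) hold with high probability by first moments, and they always hold for $s=0$. By (T2), distinct short cycles are at distance at least 3 in $G_0$.

An edge is **free** if it has no end in $B$. For typical costs, all but $n^{o(1)}$ edges of $G_0$ are free. Let $\tau_v$ be the $(k+1)$st smallest cost at $v$, and put
$$\Gamma:=\{uv\in E: c_{uv}\le\tau_u+\tau_v\}.$$

**(3.5) Lemma.** For typical $c$ and large $n$, the following hold.

(a) $H\subseteq G_0$.

(b) Let $K\in\mathcal R_s$. Let $K'$ be an $r$-cover with $\deg_{K'}\ge\deg_K$ on $B$, all of whose cycles of length at most $s$ lie in $K\cap G_0$. Then $K'\in\mathcal R_s$.

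(c) Every free edge of $H$ has a tight end and lies in $\Gamma$.

**Proof.** (a) A node of degree at least $s+k$ cannot lie in the set $W$ of a violated cut of size at most $s$. So we stay in $\mathcal R_s$ if we replace an edge of cost above $\Lambda$ by the $s+k$ cheapest edges at each of its ends. By (T1) this lowers the cost.

(b) Otherwise a smallest violated cut of $K'$ has a core with at most $s$ nodes. By (3.4)(b) this core lies in $K\cap G_0$. By (T2) and (3.4)(c) it is a short cycle that is weak in $K'$. Then it is weak in $K$, a contradiction.

(c) Delete the free edge, and at each tight end $v$ add an edge outside $H$ of cost at most $\tau_v$. The added edges lie on no short cycle, so the result is in $\mathcal R_s$ by (b). Optimality of $H$ gives both claims. □

If $\sigma$ is the $(k+1)$st smallest of at least $n/2$ of the independent costs, Chernoff's bound gives
$$\mathbf P(\sigma>x)\le2^ke^{-x/4}.\tag{3.6}$$

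**(3.7) Lemma.** Let $J\subseteq G$ have at most $n/2$ nodes, no isolated nodes, and maximum degree at most $d$. Then, with $C=C(k,d)$,
$$\mathbf E\left[\mathbf 1_{\{J\subseteq\Gamma\}}\,e^{c(J)/(8d)}\right]\le(C/n)^{|J|}.$$

**Proof.** For $v\in V(J)$ let $\sigma_v\ge\tau_v$ be the $(k+1)$st smallest cost from $v$ to $V\setminus V(J)$. These variables are independent of each other and of the costs on $J$. Condition on them and integrate each $c_{uv}$ up to $\sigma_u+\sigma_v$. Since $\sigma_u+\sigma_v\le(1+\sigma_u)(1+\sigma_v)$, the result is at most
$$n^{-|J|}\prod_v(1+\sigma_v)^de^{\sigma_v/8}.$$
Each factor of the product has bounded expectation by (3.6). □

### 3.3 Switches

Let $c$ be typical. Choose distinct free edges $e_1,\dots,e_m$ of $H$. Choose also free edges $f_1,\dots,f_m$ of $H$, called **partners**, each at distance more than $s+1$ in $G_0$ from all other chosen edges. For each $i$ write $e_i=ab$ and $f_i=a'b'$ with $a,a'$ tight, and replace these two edges by $ab'$ and $a'b$.

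Let $D$ be the set of deleted edges and $N$ the set of new edges. We call $(D,N)$ an **$m$-switch** with **result** $H':=(H\setminus D)\cup N$. It preserves all degrees, and every new edge has a tight end.

The result lies in $\mathcal R_s$. Indeed, suppose that a cycle of $H'$ of length at most $s$ enters an end of a partner $f_i$ by a new edge. By the distance condition, the cycle next meets a new edge at the other end of $f_i$. This puts $f_i$ on a short cycle, which is impossible. So (3.5)(b) applies.

The next lemma is our main tool.

**(3.8) Lemma.** Suppose that a set $\Sigma(c)$ of $m$-switches is selected, measurably, for each typical $c$, and that $\Sigma(c)=\emptyset$ for other $c$. Suppose that for every graph $H'$, at most $M$ different sets $N$ occur in selected switches with result $H'$, over all $c$. Then, for large $n$,
$$\mathbf E\sum_{(D,N)\in\Sigma(c)}\ \prod_{e\in D}(1+c_e)^{-2}\le C_mM,$$
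where $C_m$ depends only on $m$.

**Proof.** Fix $D$, $N$ and a node set $A$. Let $\Omega$ be the set of $c$ for which $(D,N)\in\Sigma(c)$ and $A$ is the set of tight ends of $N$. For $c\in\Omega$, consider all cost vectors $c'$ of the following form.

- On $D$, take any costs in $(\Lambda,n]$.
- On $N$, take any costs in $[0,1]$.
- On any other edge $e$, with $i$ ends in $A$, put $c'_e:=\varphi_i(c_e)$. Here $\varphi_i(x):=x+i$ for $x\le n/2$, and $\varphi_i$ maps $(n/2,n]$ affinely and increasingly onto $(n/2+i,n]$.

*We claim that $H'$ is optimal in $\mathcal R_s$ for $c'$.* Let $K$ be optimal for $c'$. Under $c'$, every node still meets $s+k$ edges of cost at most $\log^2n+2$. The proof of (3.5)(a) therefore shows that $K$ has no edge with $c'_e>\Lambda$. Hence $K_0:=K\setminus N$ lies in $G_0\setminus D$.

The network $K_0\cup D$ has degrees at least those of $K$, and its cycles of length at most $s$ avoid $D$. By (3.5)(b) it belongs to $\mathcal R_s$. With $H_0:=H\setminus D$, optimality of $H$ now gives $c(K_0)\ge c(H_0)$.

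Every $a\in A$ is tight in $H'$, so
$$\deg_{K_0}(a)-\deg_{H_0}(a)\ge\deg_{N\setminus K}(a).$$
Since each edge of $N$ meets $A$, we obtain
$$
\begin{aligned}
c'(K)-c'(H')&=c(K_0)-c(H_0)+\sum_{a\in A}\bigl(\deg_{K_0}(a)-\deg_{H_0}(a)\bigr)-c'(N\setminus K)\\
&\ge|N\setminus K|-c'(N\setminus K)\ \ge\ 0 .
\end{aligned}
$$
This proves the claim.

Let $\Omega'$ be the set of all $c'$ so obtained. Let $p$ be the probability of the projection of $\Omega$ to the coordinates outside $D\cup N$. Since $\int_0^\infty(1+x)^{-2}dx=1$, the triple $(D,N,A)$ contributes at most $pn^{-2m}$ to the expectation. At most $4mn$ edges meet $A$, and $\varphi_i'\ge1-4/n$. Therefore
$$\mathbf P(\Omega')\ge(1-\Lambda/n)^{2m}(1-4/n)^{4mn}\,pn^{-2m}.$$

It remains to bound the sum of $\mathbf P(\Omega')$ over all triples. By the claim, almost every $c'$ determines $H'$. There are then at most $M$ choices for $N$, and $H'$ and $N$ determine $A$. The set $D$ lies on the at most $4m$ ends of $N$. So almost every $c'$ lies in $O_m(M)$ of the sets $\Omega'$. □

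Deleted edges cost at most $\Lambda$. Hence, if at least $f$ switches are selected for each $c$ in an event $\mathcal E$, then
$$\mathbf P(\mathcal E)\le n^{o(1)}M/f.\tag{3.9}$$
In the applications we fix one witness for each $c\in\mathcal E$, and select nothing outside $\mathcal E$. Counting ordered choices of edges instead of switches affects only a factor depending on $m$.

### 3.4 Threads

A **thread** of $H$ is a path between two branch nodes, possibly equal, whose inner nodes have degree 2. A component that is a cycle also counts as a thread. The threads partition the edges of $H$. A thread is **$L$-good** if it ends in branch nodes and both its length and its cost are at most $L$.

**(3.10) Lemma.** For each $\eta\in(0,1)$ there is $L=L(k,\eta)$, independent of $s$, such that with probability at least $1-3\eta-o(1)$,
$$\sum_v\deg_H(v)^2\le Ln,\quad\text{and $H$ has at least $n/L$ threads that are $L$-good.}\tag{3.11}$$

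**Proof.** We first find linearly many branch nodes. By (3.6) there is $C_0=C_0(k)\geq 1$ with $\mathbf E(\sigma+1)\le C_0$ for every variable $\sigma$ of that kind. Fix a set $U$ of $\lfloor\eta n/(6C_0)\rfloor$ nodes, and let $U':=V\setminus U$. For each $x\in V$ let $\sigma_x$ be the $(k+1)$st smallest cost from $x$ to $U'\setminus\{x\}$. We expose the costs in three rounds.

First expose the edges inside $U'$. With probability at least $1-\eta-o(1)$ we have $\sum_{x\in U'}(\sigma_x+1)\le C_0n/\eta$, with each term at most $n/2$.

Next expose the edges between $U$ and $U'$. Say that $u\in U$ *points to* $v\in U'$ if $c_{uv}<1$ and $c_{ux}>\sigma_x+1$ for all other $x\in U'$. The nodes of $U$ behave independently, and each points to at most one node. After a successful first round, $u$ points to a given $v$ with probability between $e^{-2C_0/\eta}/n$ and $1/n$.

The expected number of nodes pointed to at least three times is thus at least $4\beta n$, for some $\beta=\beta(k,\eta)>0$. By the bounded differences inequality there are at least $3\beta n$ such nodes with high probability. For each of them fix a triple of nodes pointing to it.

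Finally expose the edges inside $U$. Call $u\in U$ *spoiled* if $c_{ux}\le\sigma_x+1$ for some other $x\in U$. The conditional probability of this is at most $\sum_{x\in U}(\sigma_x+1)/n$, whose expectation is at most $\eta/6$. By Markov's inequality, more than half of the triples contain a spoiled node with probability at most $\eta$.

Let $c$ be typical. Suppose that $u$ is unspoiled, points to $v$, and is at distance at least 2 from $B$ in $G_0$. Then $uv\in H$. For otherwise we could replace any edge $ux\in H$ by $uv$ and, if $x$ is tight, an unused edge at $x$ of cost at most $\tau_x\le\sigma_x$. By (3.5)(b) this would give a cheaper member of $\mathcal R_s$. So $H$ has at least $\beta n$ branch nodes with probability at least $1-2\eta-o(1)$.

By (3.7), the sum $c(\Gamma)+\sum_v\deg_\Gamma(v)^2$ has expectation $O(n)$. By (3.5), the corresponding sum for $H$ exceeds it by at most $n^{o(1)}$. So that sum is at most $C(k,\eta)n$ with probability at least $1-\eta-o(1)$. Then at most $2C(k,\eta)n/L$ threads have length or cost above $L$, while at least $\beta n$ threads end in branch nodes. A large $L$ gives (3.11). □

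**(3.12) Lemma.**

(a) For each $\varepsilon>0$, with high probability no thread has more than $n^\varepsilon$ edges.

(b) For each $\eta>0$ and all sufficiently large $s$, the probability that $H$ has a weak cycle disjoint from $B$ is at most $\eta+o(1)$.

**Proof.** By (3.10), applied with an arbitrarily small parameter, we may restrict attention to typical costs satisfying (3.11) for a fixed $L$.

Let $Q$ be a thread, or a cycle consisting of at most $k$ threads. Choose free edges $e_1,\dots,e_m$ on $Q$ such that each arc between consecutive chosen edges contains at most one branch node. Take the partners from distinct $L$-good threads outside $Q$. Each partner has at least $n/(2L)$ choices and costs at most $L$.

We bound $M$ for such switches. In $H'$, every new edge is among the first or last $L$ edges of its thread, since the remainder of the partner's thread leads from it to a branch node. The two new edges flanking an arc lie on one thread of $H'$, or on two threads with a common branch node. By (3.11), there are at most $4L^2\cdot Ln$ possibilities for this pair. Hence $M\le(4L^3n)^m$ if $Q$ is a cycle, and $M\le(4L^3n)^{m+1}$ if $Q$ is a path.

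(a) A thread with more than $n^\varepsilon$ edges gives $\Omega(n^{\varepsilon m+m})$ switches. By (3.9), the probability of such a thread is at most $n^{1-\varepsilon m+o(1)}$. Take $m>1/\varepsilon$.

(b) Let $Q$ be a weak cycle disjoint from $B$. It lies in $\Gamma$, has length $\ell>s$, and consists of $q\le k$ threads. By (a) we may assume $\ell\le n/2$. By (3.7), for a suitable $L_0=L_0(k)$, the expected number of $\ell$-cycles in $\Gamma$ of cost above $L_0\ell$ is at most $2^{-\ell}$. At a loss of $2^{-s}$ in probability, we may thus assume $c(Q)\le L_0\ell$.

The longest thread of $Q$ then has at least $\ell/(2k)$ edges of cost at most $2kL_0$. Choose $2k$ of them, and one edge on each other thread of $Q$, so that $m=2k+q-1$. For $s\ge8k^2$, the weighted sum in (3.8) is at least a constant times
$$\ell^{2k}\,\ell^{-2(q-1)}\,n^m\ \ge\ s^2n^m.$$
The constant depends only on $k$ and $L$. Applying (3.8) for each $q$ bounds the probability by $C(k,L)/s^2$. This tends to zero with $s$, because $L$ does not depend on $s$. □

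By (a), there is a function $\lambda=n^{o(1)}$ such that the event
$$\mathcal T:=\{c\text{ is typical and every thread has at most }\lambda\text{ edges}\}$$
holds with high probability. If $s=0$ and all types are at least 3, we may take $\lambda=1$, and the complement of $\mathcal T$ is negligible.

### 3.5 Components after Few Deletions

In this section $S$ denotes a set of nodes and edges. We need two counting facts. The first is a standard exploration bound; compare [FV12].

**(3.13) Lemma.** Fix $j$ and $\varepsilon>0$.

(a) Let $K$ have maximum degree at most $\Delta$, and fix a node $v$. Consider all $S$ with $|S|\le j$ for which the component $W$ of $v$ in $K-S$ has at most $w$ nodes. There are at most $(3w\Delta)^j$ possibilities for $W$ together with the edges of $S\cap K$ that meet $W$.

(b) On $\mathcal T$, let $|S|\le j$ and let $W$ be a component of $H-S$ with $w\ge n^\varepsilon$ nodes. Then this component has at least $wn^{-o(1)}$ free edges outside any given spanning tree.

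**Proof.** (a) Explore from $v$ in a fixed order, asking once for each edge and node encountered whether it belongs to $S$. There are at most $2w\Delta$ questions and at most $j$ positive answers.

(b) Suppose that $W$ contains $b$ branch nodes. Deleting them leaves at most $b\Delta+1$ pieces, each with at most $\lambda$ nodes. So $b\ge wn^{-o(1)}$. The component has at least $w+(b-j\Delta)/2$ edges, of which only $n^{o(1)}$ are not free. □

**(3.14) Lemma.** For fixed $j$ and $\varepsilon>0$, the intersection of $\mathcal T$ with each of the following events is negligible.

(a) For some $S$ with $|S|\le j$, a component of $H-S$ has between $n^\varepsilon$ and $n^{3/4}$ nodes.

(b) For some $S$ with $|S|\le j$, two components of $H-S$ have more than $n^{3/4}$ nodes.

**Proof.** We may assume that the edges of $S$ lie in $H$. Let $m$ be an arbitrarily large constant.

(a) Fix the size $w$ of the component $W$. Choose the $e_i$ among its free edges outside a spanning tree, and choose partners avoiding $W$ and $S$. Since $|H|\ge n$, this gives at least $(wn)^mn^{-o(1)}$ switches.

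The set $W$ is a component of $H'-(S\cup N)$, and every edge of $N$ meets it. By (3.13)(a), $M\le n^{1+o(1)}w^{j+2m}$. So (3.9) bounds the probability by
$$n^{1+j+o(1)}(w/n)^m\le n^{1+j-m/4+o(1)}.$$
Now sum over $w$.

(b) Put $j':=j+4m$ and $\varepsilon':=1/(2mj')$. We discard the costs for which event (a) occurs with parameters $j',\varepsilon'$. Let $W_1,W_2$ be the two components. Choose the $e_i$ in $W_1$ and their partners in $W_2$, in both cases outside a spanning tree. This gives at least $n^{3m/2-o(1)}$ switches.

To bound $M$, fix $H'$. There are $O(n^{2j+1})$ choices for $S$ and for the component $U=W_1\cup W_2$ of $H'-S$. Fix these too. Then $N$ is exactly the set of edges between $W_1$ and $W_2$ in $H'-S$.

Fix a rooted spanning tree of this component and number its nodes in preorder. Let $X$ be the side $W_i$ that does not contain the root. It is the symmetric difference of the subtrees below the tree edges in $N$, and hence of at most $2m$ intervals. Round the endpoints of these intervals down to multiples of $\lfloor n^{3/4}/(4m)\rfloor$, and call the resulting list the *pattern* of $X$. There are $O(n^m)$ patterns, and two sets with the same pattern differ in at most $n^{3/4}$ nodes.

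For each pattern that occurs, fix one selected switch $(D^*,N^*)$ with that pattern, applied to a network $H^*$ and having side $X^*$. Let $N$ and $X$ belong to another one, and let $e\in N\setminus N^*$. Exactly one end $y$ of $e$ lies in $X\triangle X^*$. Let $Y$ be the component of $y$ in
$$H'-(S\cup N\cup N^*)=H^*-(S\cup D^*\cup N).$$
Along the edges of this graph, membership in $X$ and in $X^*$ does not change. So $Y\subseteq X\triangle X^*$ and $|Y|\le n^{3/4}$. Since event (a) was excluded for $H^*$, in fact $|Y|<n^{\varepsilon'}$.

Moreover, $Y$ contains an end of an edge of $N^*$. Otherwise it would be a component of $H'-(S\cup N)$ inside $U$, and both of these are large. Apply (3.13)(a) to $H'$ from the at most $4m$ ends of $N^*$. This leaves $n^{\varepsilon'j'+o(1)}$ possibilities for $e$, and so $n^{1+o(1)}$ possibilities for $N$ per pattern.

Altogether $M\le n^{2j+2+m+o(1)}$, and (3.9) gives the bound $n^{2j+2-m/2+o(1)}$. □

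**(3.15) Lemma.** If $H$ is not survivable, let $J$ be the core of a smallest violated cut $(W,Z)$.

(a) For fixed $m\ge2$, the probability that $\mathcal T$ holds, $J$ avoids $B$ and $\mu(J)\ge m$ is at most $n^{1-m+o(1)}$.

(b) The probability that $\mathcal T$ holds and $J$ meets $B$ is at most $n^{-1+o(1)}$.

**Proof.** Fix $\varepsilon>0$. By (3.4)(a) and (3.14) we may assume $|W|<n^\varepsilon$.

In case (a), $J$ has $m$ free edges whose deletion leaves it connected. We show that this also holds in case (b), with $m=1$. As $J$ has no bridge, it suffices to find one free edge. If there is none, then all nodes of $J$ in $B$ lie on a single short cycle $C$, because short cycles are at distance at least 3. Every cycle of $J$ then has at least half of its nodes on $C$, and equals $C$ by (T2). Thus $J=C$, which contradicts $H\in\mathcal R_s$.

Switch these $m$ edges with partners avoiding $W\cup Z$. There are $\Omega(n^m)$ choices. With $S$ as in (3.4), the set $W$ is a union of at most $m+1$ components of $H'-(S\cup N)$.

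Suppose that one node of $J$ is given. Since $J-D$ is connected, these components can be ordered so that each is within distance 2, in $H'$, of the given node or of an earlier component. By (3.13)(a) there are $n^{O(\varepsilon)}$ possibilities for $W$. Every new edge has an end within distance 1 of $W$, so there are also $n^{O(\varepsilon)}$ possibilities for $N$. The implied constants depend only on $k$ and $m$.

The given node has $n$ choices in case (a). In case (b) we take it on a short cycle. Switches preserve the set of cycles of $H$ of length at most $s$, but $H'$ need not determine all of $B$, so we use the following refinement of (3.8).

In the proof of (3.8), the bound $M$ is used only after $c'$ has been fixed. It therefore suffices to count the sets $N$ compatible with a given $c'$. A short cycle for $c$ avoids $D\cup N$, so its edges have $c'_e\le\Lambda+2$. Hence $B\subseteq B^+(c')$, where $B^+(c')$ is the set of nodes on cycles of length at most $s$ with all costs at most $\Lambda+2$. So each $c'$ lies in at most $|B^+(c')|\,n^{O(\varepsilon)}$ of the sets $\Omega'$. Since $\mathbf E|B^+|\le s(\Lambda+2)^s=n^{o(1)}$, the conclusions of (3.8) and (3.9) hold with $M=n^{O(\varepsilon)}$.

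We obtain the bounds $n^{1-m+O(\varepsilon)}$ and $n^{-1+O(\varepsilon)}$, and $\varepsilon$ was arbitrary. □

### 3.6 Proofs of the Theorems

**Proof of Theorem (3.2).** By (3.15) with $m=2$, with high probability either $H$ is survivable or the core of a smallest violated cut avoids $B$ and has $\mu=1$. In the second case the core is a weak cycle by (3.4)(c). Choose $s$ according to (3.12)(b). □

**Proof of Theorem (3.1).** Here $s=0$ and $B=\emptyset$. In part (a), put $\gamma:=1$.

*Upper bounds.* For $k=2$ there is nothing to prove. So let the smallest type be $\rho\ge3$; then the complement of $\mathcal T$ is negligible. Let $(W,Z)$ be a smallest violated cut of $F_0$, with core $J$. Write $w:=|W|$ and $f:=|F_0\cap\delta_{G-Z}(W)|$. Each node of $Z$ has at least two neighbors in $W$, so $2|J|\ge\rho w-f+2|Z|$. That is,
$$|J|-|V(J)|\ge\tfrac12\bigl((\rho-2)w-f\bigr).\tag{3.16}$$

By (3.15)(a), the probability that $\mu(J)\ge\gamma+2$ is $o(n^{-\gamma})$. Otherwise (3.16) bounds $w$, and $J$ is one of finitely many graphs up to isomorphism. By (3.7), such a graph appears in $\Gamma\supseteq F_0$ with probability $O(n^{|V(J)|-|J|})$. It remains to show that $|J|-|V(J)|\ge\gamma$.

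In part (a), the left side of (3.3) is at least $(r(W)-2)+2$ for every cycle. So no cycle is weak, and $\mu(J)\ge2$ by (3.4).

In part (b) for $k$ECON, $w\le k$ would give $f\ge w(k-w+1)\ge k$. Hence $w\ge k+1$. As $f\le k-1$, the right side of (3.16) is at least $(k^2-2k-1)/2$, which rounds up to $\lfloor k^2/2\rfloor-k$.

In part (b) for $k$NCON, each node of $W$ meets at least $k-(w-1)-|Z|\ge f-w+2$ of the $f$ cut edges. Thus $f(w-1)\le w(w-2)$, and so $f\le w-2$. The right side of (3.16) is then at least $((k-3)w+2)/2\ge k-2$.

*Lower bounds in (b).* We define a connected graph $J$ with a node set $W$.

- For $k$NCON, $W$ consists of two adjacent nodes, both joined to the same $k-1$ further nodes.
- For $k$ECON, take a complete graph on a set $W$ of $k+1$ nodes. Delete a matching of $\lfloor(k-1)/2\rfloor$ edges, and attach a pendant edge at each matched node.

In both cases the nodes of $W$ have degree $k$, and $|J|-|V(J)|=\gamma$.

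Fix a copy of $J$ in $G$. For $x\notin W$ let $\sigma_x$ be the $(k+1)$st smallest cost at $x$ in $G-W$. Call the copy *active* if its edges cost less than $1/|J|$ each, and every other edge $ux$ with $u\in W$, $x\notin W$ costs more than $\sigma_x+1$.

By (3.6), with probability at least $1/2$ we have $\sum_x(\sigma_x+1)\le Cn$ with every term at most $n/2$, for a constant $C$. The edges meeting $W$ are independent of the $\sigma_x$. So the copy is active with probability $\Omega(n^{-|J|})$.

If the copy is active, $F_0$ contains none of those other edges $ux$. For we could delete $ux$, add all of $J$ and, if $x$ is tight, add an unused edge at $x$ of cost at most $\sigma_x$. This would give a cheaper $r$-cover. Hence $W$ yields a violated cut of $F_0$.

Let $X$ count the active copies, so that $\mathbf EX=\Omega(n^{-\gamma})$. In every subgraph of $J$, the number of edges exceeds the number of nodes by at most $\gamma$. In a union of two copies the excess is therefore at least $\gamma$, which gives $\mathbf EX^2=O(n^{-\gamma})$. Thus
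$$\mathbf P(X>0)\ge(\mathbf EX)^2/\mathbf EX^2=\Omega(n^{-\gamma}).\qquad\square$$

### 3.7 Further Remarks

For $k=3,4,5$ the exponents in Theorem (3.1)(b) are $1,4,7$ for $k$ECON and $1,2,3$ for $k$NCON. Our results are asymptotic, but they agree with the experiment in [GMS92], whose one exceptional instance had the smallest $k$ and the smallest $n$ tested. The theorem also shows that, for equal types $k\ge4$, the optimal $k$ECON network fails to be $k$-node connected with probability $\Theta(n^{-(k-2)})$.

The proofs use the freedom of an $r$-cover to exceed its degree requirements. By Lemma (3.10), a positive fraction of the nodes do so when all types are 2. The argument therefore does not extend to the travelling salesman problem. It also leaves open the case of nodes of type 0 or 1.

## 4 A Branch and Bound Algorithm

For $P\subseteq E$, let $F(P)$ be the cheapest $r$-cover containing $P$.

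**(4.1) Algorithm**

1. Start with a list containing only $P=\emptyset$.
2. Remove from the list a set $P$ with $c(F(P))$ minimum. If $F(P)$ is survivable, output it and stop.
3. Find a smallest violated cut $(W,Z)$ of $F(P)$. For every $e\in\delta_{G-Z}(W)\setminus F(P)$, put $P\cup\{e\}$ on the list. Go to Step 2.

Every survivable network containing $P$ contains one of the edges tried in Step 3. So the list always holds a subset of the optimum solution, and the output is optimal. By (3.4)(a), a smallest violated cut can be found by trying all deletions of fewer than $k$ nodes and edges. Each iteration thus takes polynomial time for fixed $k$.

**(4.2) Theorem.** Let $k\ge2$ be fixed, let all types lie in $\{2,\dots,k\}$, and let the costs be as in Section 2. The following hold for both $k$ECON and $k$NCON.

(a) For each $\eta>0$ there is $p=p(k,\eta)$ such that Algorithm (4.1) stops within $(\log n)^p$ iterations with probability at least $1-\eta-o(1)$. In particular, with high probability it stops within $n^{o(1)}$ iterations, and hence in polynomial time.

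(b) If all types are at least 3, it stops in the first iteration with probability $1-O(1/n)$.

**Proof.** Part (b) is Theorem (3.1)(a).

For (a), take $s=s(k,\eta/2)$ from Theorem (3.2). Let $B_\Gamma$ be the set of nodes on cycles of $\Gamma$ of length at most $s$. By (3.7), its expected size is bounded. So for some constant $b$, with probability at least $1-\eta-o(1)$, the costs are typical, $F_s$ is the optimum solution, and $|B_\Gamma|\le b$. Assume all this. Then $\Gamma\subseteq G_0$, and distinct short cycles are disjoint. This gives the following fact.

($*$) If every edge of a short cycle lies in $\Gamma$ or meets $B_\Gamma$, then all nodes of the cycle lie in $B_\Gamma$.

We first bound the optimal value. Add to $F_0\subseteq\Gamma$ the $s+k$ cheapest edges at each node of $B_\Gamma$. If the result were not in $\mathcal R_s$, the core of a smallest violated cut would be a short cycle, by (3.4) and (T2). By ($*$), all its nodes would have degree at least $s+k$, which is impossible. Hence
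$$c(F_s)\le c(F_0)+b(s+k)\log^2n.$$

Now let $P$ be removed in Step 2, so that $c(F(P))\le c(F_s)$. Any edge $uv\in F(P)$ can be replaced by at most two edges of total cost at most $\tau_u+\tau_v$, leaving an $r$-cover. This shows that $F(P)\subseteq\Gamma\cup P$. It also shows that
$$c_{uv}\le c(F(P))-c(F_0)+2\log^2n\le\Lambda,$$
so $F(P)\subseteq G_0$.

If $F(P)$ is not survivable, it is cheaper than $F_s$ and so is not in $\mathcal R_s$. The core of the cut found in Step 3 is then a weak short cycle. By induction on $|P|$ and ($*$), we have $W\subseteq B_\Gamma$, and every edge added in Step 3 meets $B_\Gamma$.

When such an edge is added at $x\in W$, inequality (3.3) gives $\deg_P(x)\le\deg_{F(P)}(x)\le k+1$. Along one branch of the search, this happens at most $k+2$ times for each $x$. Every set removed in Step 2 thus arises from a sequence of at most $(k+2)b$ edges, taken from the at most $b\Delta$ edges of $G_0$ that meet $B_\Gamma$. The number of iterations is at most $(b\Delta+1)^{(k+2)b}$, which is bounded by a fixed power of $\log n$. □

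The theorem gives a bound that holds with high probability. We have not shown that the expected running time is polynomial.
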